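\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\intr}{\operatorname{int}}

\title{On the Identifiability of Stochastic Block Models\\ with an Unknown Number of Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many nodes of a random network must be observed jointly before their distribution determines the stochastic block model behind it, if the number of blocks is not known in advance? For a generic model with $Q$ blocks, the best published bound is $2Q+1$. We show that the answer is
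\[
2\sqrt{2\log_2 Q}+\log_2\log_2 Q+O(1),
\]
and we locate it among six consecutive integers for every large $Q$. This exceeds the prediction of parameter counting by a factor of $\sqrt2$: an open set of models remains unidentifiable when the observed distribution has $Q^{4-o(1)}$ free probabilities and the model has only about $Q^2/2$ parameters. The lower bound rests on an explicit weighted graph, of nearly the smallest possible size, at which every nontrivial linear inequality between the homomorphism numbers of small connected graphs is strict.
\end{abstract}

\section{Introduction}

The stochastic block model (SBM) is a basic latent variable model for networks~\cite{HLL}. Each node belongs to a hidden block, and two nodes are linked with a probability that depends only on their blocks. In a friendship network, for example, the blocks might be schools or workplaces that the analyst does not see.

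Often only small pieces of a network are available. The data may consist of many small groups sampled from one population, or of the counts of small subgraphs in one large graph, as in the method of moments~\cite{BCL}. Even an unlimited amount of such data reveals only the distribution of the graph on $n$ random nodes. Allman, Matias and Rhodes~\cite[Section 1]{AMR11} asked for the least $n$ at which this distribution determines the distribution of the whole network.

Identifiability theorems in statistics usually compare the true model with rivals that have the same number of blocks. In applications that number is unknown, and so is whether the network follows a block model at all. The model must then be distinguished from rivals of every size. In the theory of graph limits this is the problem of \emph{forcing} a step graphon, studied since the work of Lov\'asz and S\'os~\cite{LS}. We solve it for generic parameters, up to an additive constant in $n$.

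\subsection{Our results and contributions}

Let $n^*(Q)$ be the least $n$ such that almost every $Q$-block model is determined by its $n$-node distribution, with no bound on the size of its rivals. Let $r_m$ be the number of connected rooted graphs with at most $m$ vertices, up to isomorphism.

\begin{theorem*}[Informal]
Let $Q$ be large, and let $m$ be the least integer with $r_m\ge Q$. Then
\[
2m-4\le n^*(Q)\le 2m+1 .
\]
With $2m-5$ nodes, every model in a nonempty open set has the same distribution as models with arbitrarily many distinct blocks.
\end{theorem*}

The lower bound follows from a statement about the set of all possible subgraph densities.

\begin{theorem*}[Informal]
Some model with $O(m^4r_m)$ blocks lies in the interior of the set of feasible densities of connected graphs with at most $2m-1$ vertices. For large $m$, no model with fewer than $r_m$ blocks does.
\end{theorem*}

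There are two contributions.
\begin{enumerate}
\item We prove a lower bound that goes beyond parameter counting. The $n$-node distribution has $2^{(1/2+o(1))n^2}$ free probabilities, which exceeds the number of parameters from $n=(2+o(1))\sqrt{\log_2Q}$ on. We show that generic identifiability nevertheless fails until $n=(2\sqrt2+o(1))\sqrt{\log_2Q}$.
\item We prove a matching upper bound, which reduces the number of nodes from $2Q+1$ to $O(\sqrt{\log Q})$. Its conditions can be verified at a single parameter value, and it comes with a spectral procedure that recovers the number of blocks and the parameters.
\end{enumerate}

\subsection{Literature review and comparisons}

\paragraph{Block models with a known number of blocks.}
Allman et al.~\cite{AMR09,AMR11} proved generic identifiability from $O(Q^4)$ nodes using Kruskal's theorem. Celisse, Daudin and Pierre~\cite{CDP} showed that $2Q$ nodes suffice when the blocks have distinct expected degrees. Related moment methods were given by Bickel, Chen and Levina~\cite{BCL} and by Gunderson, Bravo-Hermsdorff and Orbanz~\cite{GBO}.

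\paragraph{Forcing step graphons.}
Lov\'asz and S\'os~\cite{LS} proved that every $Q$-block model is determined among all graphons by $(10Q)^Q+Q$ nodes. Lov\'asz~\cite[Theorem 5.33]{Lov} reduced this to $4(2Q+3)^8$, and Grzesik, Kr\'al' and Pikhurko~\cite{GKP} to $4Q^2-Q$. For distinct degrees, which is a generic condition, Spencer~\cite{Spe} obtained $8Q-4$ and Grzesik et al.\ obtained $2Q+1$. Recent papers treat an infinitesimal version of forcing~\cite{SYZ} and non-identifiability in latent structure block models~\cite{DC}.

The usual routes to a lower bound fall short of our threshold, for the following reasons.
\begin{enumerate}
\item Comparing dimensions gives only $(2+o(1))\sqrt{\log_2Q}$.
\item Affiliation models need at least $Q$ nodes~\cite[Proposition 9]{AMR11}, but they form a null set.
\item A rank computation can show that no sum of squares of small rooted graphs vanishes at a model. This does not exclude other certificates, since valid density inequalities need not be sums of squares~\cite{HN}. Moreover, the set of feasible densities is not convex, so linear inequalities do not describe its boundary.
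\end{enumerate}

\paragraph{Algebraic tools for identifiability.}
Certifying a generic property at one well-chosen parameter value is an established technique~\cite{AMR09,ZZLL}. Our sufficient condition follows the pattern of the distinct-degree arguments in~\cite{Spe,GKP}, with arbitrary rooted graphs in place of stars, and is analogous to flat extension in the moment problem~\cite{CF}. To verify it we use Moon's universal graphs~\cite{Moon} and Lov\'asz's triangularity argument for homomorphism matrices~\cite{Lov}. The lower bound uses the theorem of Erd\H{o}s, Lov\'asz and Spencer~\cite{ELS} that the feasible set has nonempty interior, and a variant of Alon's Combinatorial Nullstellensatz~\cite{Alon} for nonnegative polynomials. We include proofs of these tools in the forms we need.

\section{Background}\label{sec:background}

\paragraph{Notation.}
Graphs are finite and simple, and $|F|$ is the number of vertices of $F$. Up to isomorphism, $\cC_n$ is the set of connected graphs with $1$ to $n$ vertices, $\cR_m$ is the set of connected rooted graphs with $1$ to $m$ vertices, and $g_m$ is the number of graphs with exactly $m$ vertices. Put $r_m=|\cR_m|$ and $\gamma_m=2^{\binom m2}/m!$. As recalled in Appendix~\ref{app:background},
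\begin{equation}\label{eq:counts}
g_m\sim\gamma_m,\qquad r_m\sim m\gamma_m,\qquad \gamma_{m+1}/\gamma_m=2^m/(m+1).
\end{equation}

\subsection{The stochastic block model}

\paragraph{Probabilistic model.}
The parameter space $\Theta_Q$ consists of the pairs $\theta=(\pi,P)$, where $\pi\in\R^Q$ is a positive probability vector and $P\in[0,1]^{Q\times Q}$ is symmetric. Nodes receive independent labels with law $\pi$. Given the labels, each pair of nodes with labels $i,j$ is joined independently with probability $P_{ij}$. The \emph{degree} of block $i$ is $d_i=\sum_j\pi_jP_{ij}$.

A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It generates a random graph in the same way, with uniform labels in $[0,1]$. Block models are the graphons that are step functions.

\paragraph{Subgraph densities.}
The density of $F$ in $W$ is
\[
t(F,W)=\int\prod_{uv\in E(F)}W(x_u,x_v)\prod_{v\in V(F)}dx_v .
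\]
By inclusion--exclusion, and because densities multiply over components, two graphons have the same $n$-node distribution if and only if their densities agree on $\cC_n$. For a rooted graph $F$, we write $t_x(F,W)$ for the same integral with the label of the root fixed at $x$. For a block model we write $t_i(F,\theta)$ when the root lies in block $i$.

A \emph{weighted graph} $H=(\alpha,P)$ is defined like a block model, with any finite number of vertices, except that the vertex weights $\alpha_i\ge0$ need not sum to one. Set
\[
\hom(F,H)=\sum_{\varphi:V(F)\to V(H)}\ \prod_{v\in V(F)}\alpha_{\varphi(v)}\prod_{uv\in E(F)}P_{\varphi(u)\varphi(v)},
\qquad h_n(H)=\big(\hom(F,H)\big)_{F\in\cC_n}.
\]
Let $S_n\subseteq\R^{\cC_n}$ be the set of all vectors $h_n(H)$. The coordinate indexed by the one-vertex graph is the total weight. When it equals one, $H$ is a block model (after deleting vertices of weight zero) and $h_n(H)$ is its vector of densities.

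\subsection{Generic identifiability}

\begin{definition}[Identifiability with an unknown number of blocks]
A model $\theta\in\Theta_Q$ is \emph{$n$-identifiable} if every graphon with the same $n$-node distribution as $\theta$ has the same $N$-node distribution for all $N$.
\end{definition}

Some models are not $n$-identifiable for any $n<Q$; see Appendix~\ref{app:background}. We therefore allow an exceptional set.

\begin{definition}[Generic threshold]
The number $n^*(Q)$ is the least $n$ such that all $\theta\in\Theta_Q$ outside a set of Lebesgue measure zero are $n$-identifiable.
\end{definition}

One could restrict the rivals to block models with finitely many blocks. Our bounds hold for that definition too: the upper bound excludes all graphons, and the rivals in the lower bound are block models.

\section{A framework for identifiability against models of any size}\label{sec:framework}

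We give one criterion for identifiability and one for its failure. Both reduce the question to exhibiting a single object. The proofs are in Appendix~\ref{app:framework}.

\subsection{Identifiable case}

Let $m\ge2$, and let $\Phi_m(\theta)=\big(t_i(F,\theta)\big)_{i\in[Q],\,F\in\cR_m}$. Its entries are polynomials in $(\pi,P)$.

\begin{assumption}\label{as:deg}
The degrees $d_1,\dots,d_Q$ are distinct.
\end{assumption}
\begin{assumption}\label{as:rank}
The matrix $\Phi_m(\theta)$ has rank $Q$.
\end{assumption}

\begin{theorem}\label{thm:sufficient}
Let $\theta\in\Theta_Q$ satisfy Assumptions~\ref{as:deg} and~\ref{as:rank}, and let $W$ be a graphon with the same $(2m+1)$-node distribution. Then, up to null sets, $[0,1]$ has a partition into sets $A_i$ of measure $\pi_i$ such that $W=P_{ij}$ on $A_i\times A_j$. In particular, $\theta$ is $(2m+1)$-identifiable.
\end{theorem}

\begin{corollary}\label{cor:witness}
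If $\Phi_m(\pi,P)$ has rank $Q$ for some $\pi\in\R^Q$ and some real symmetric matrix $P$, then $n^*(Q)\le2m+1$.
\end{corollary}

\begin{remark}
Recovery is constructive. The entries of $M_0=\Phi_m^\top\operatorname{diag}(\pi_i)\Phi_m$ and $M_1=\Phi_m^\top\operatorname{diag}(\pi_id_i)\Phi_m$ are densities of graphs with at most $2m$ vertices. The rank of $M_0$ is $Q$. Modulo $\ker M_0$, the pencil $(M_1,M_0)$ has the eigenvalues $d_i$. Its eigenvectors, scaled to sum to the one-vertex graph, are the block indicators $f_i$ used in the proof. Equation~\eqref{eq:recover} then gives $\pi$ and $P$. With stars in place of $\cR_m$, this is the pencil approach of~\cite{CDP,GBO}.
\end{remark}

\subsection{Non-identifiable case}

\begin{definition}
A vector $\lambda\in\R^{\cC_n}$ is \emph{valid} if $\langle\lambda,h_n(H)\rangle\ge0$ for every weighted graph $H$. A weighted graph $U$ is \emph{$n$-strict} if $\langle\lambda,h_n(U)\rangle>0$ for every nonzero valid $\lambda$.
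\end{definition}

Strictness places $h_n(U)$ in the interior of the convex cone generated by $S_n$. The next theorem passes to the interior of $S_n$ itself, at the cost of a factor $n$ in size.

\begin{theorem}\label{thm:obstruction}
Suppose that some $n$-strict weighted graph has $N$ vertices, and let $Q\ge nN$. Then
\[
\mathcal O=\{\theta\in\Theta_Q:\ h_n(\theta)\in\intr S_n\}
\]
is a nonempty open subset of $\Theta_Q$. For every $\theta\in\mathcal O$ and every $Q'$, some block model with at least $Q'$ distinct degrees has the same $n$-node distribution as $\theta$. In particular, $n^*(Q)>n$.
\end{theorem}

\section{Generic identifiability of stochastic block models}\label{sec:sbm}

We now construct the two objects that the framework requires. Table~\ref{tab:summary} compares the outcome with earlier bounds. Complete proofs are in Appendix~\ref{app:sbm}.

\begin{table}[ht]
\centering
\caption{Bounds on $n^*(Q)$.}\label{tab:summary}
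\begin{tabular}{lll}
\toprule
 & Previous work & Our work\\
\midrule
Upper bound & $8Q-4$ \cite{Spe}, \ $2Q+1$ \cite{GKP} & $2\sqrt{2\log_2Q}+\log_2\log_2Q+O(1)$\\
Lower bound & $(2+o(1))\sqrt{\log_2Q}$ (parameter count) & $2\sqrt{2\log_2Q}+\log_2\log_2Q-O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Upper bound: Rooted densities have maximal rank}

\begin{theorem}\label{thm:rank}
For all sufficiently large $m$ and all $Q\le r_m$, the matrix $\Phi_m(\pi,P)$ has rank $Q$ at some real point $(\pi,P)$.
\end{theorem}

The condition $Q\le r_m$ is necessary, since $\Phi_m$ has $r_m$ columns.

\begin{proof}[Proof sketch]
We induct on $Q$, adding a block of weight zero. This leaves the old rows unchanged. The new row is a polynomial function of the connections of the new block, and it suffices to show that its values span a space of large dimension. On a suitable universal graph, these values include the columns of a nonsingular matrix of homomorphism numbers.
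\end{proof}

\subsection{Lower bound: A small strict graph}

\begin{theorem}\label{thm:strict}
For every $m\ge2$ there is a $(2m-1)$-strict weighted graph with $O(m^3r_m)$ vertices.
\end{theorem}

\begin{proof}[Proof sketch]
Let $n=2m-1$. We evaluate a valid $\lambda\ne0$ on a family of $n$-partite graphs, with part weights $\alpha_i$ and an integer parameter $w_{ij}$ for each pair of parts. The result is a nonzero polynomial, and the family is designed so that the coefficient of $\prod_i\alpha_i^{a_i}$ has degree at most $\min(a_i,a_j)$ in $w_{ij}$. A nonnegative polynomial of degree $d$ can be detected with only $\lfloor d/2\rfloor+1$ test points. So parts with $a_i=1$ require no choices, and the most expensive case has about $n/2$ parts with $a_i=2$ and one binary choice per pair. The test graphs are thus essentially indexed by graphs on $n/2$ vertices. Their disjoint union is strict.
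\end{proof}

\begin{remark}\label{rem:tight}
The size is optimal up to the factor $O(m^3)$. Let $m$ be large and let $H$ have fewer than $r_m$ vertices. Some nonzero linear combination $f$ of the graphs in $\cR_m$ has rooted homomorphism number zero at every vertex of $H$. The weighted sum of $f^2$ over the vertices is a valid functional on $\R^{\cC_{2m-1}}$ that vanishes at $H$. It is nonzero, because by Theorem~\ref{thm:rank} a generic weighted graph with $r_m$ vertices has an invertible $\Phi_m$. Hence $H$ is not strict and $h_{2m-1}(H)\notin\intr S_{2m-1}$. This is the analogue of the classical lower bound on the size of a spherical design~\cite{DGS}.
\end{remark}

\subsection{The threshold}

\begin{theorem}\label{thm:main}
Let $m=\min\{\ell:r_\ell\ge Q\}$. For all sufficiently large $Q$,
\[
2m-4\le n^*(Q)\le2m+1 .
\]
There is an absolute constant $C$ such that the lower bound improves to $2m-2$ whenever $Q\ge Cm^4r_{m-1}$. In particular,
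\[
n^*(Q)=2\sqrt{2\log_2Q}+\log_2\log_2Q+O(1).
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:rank} and Corollary~\ref{cor:witness}. By Theorems~\ref{thm:strict} and~\ref{thm:obstruction}, there is a constant $C$ such that $Q\ge C\ell^4r_\ell$ implies $n^*(Q)\ge2\ell$ for every $\ell\ge2$. By~\eqref{eq:counts}, $Q>r_{m-1}\ge Cm^4r_{m-2}$ for large $Q$, so we may take $\ell=m-2$. Under the additional hypothesis we may take $\ell=m-1$. Finally, $r_{m-1}<Q\le r_m$ and~\eqref{eq:counts} give $\log_2Q=m^2/2-m\log_2m+O(m)$. Hence $m=\sqrt{2\log_2Q}+\frac12\log_2\log_2Q+O(1)$.
\end{proof}

At $n=2m-5$, the distribution is described by $g_n=2^{(2+o(1))m^2}=Q^{4+o(1)}$ probabilities, and generic identifiability still fails.

\section{Conclusion and discussion}

We have determined, up to an additive constant, how many nodes identify a generic block model when its rivals may have any size. The threshold is reached when the rooted graphs on half of the nodes become as numerous as the blocks. This happens well after the observed probabilities outnumber the parameters.

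Three limitations remain. Theorem~\ref{thm:main} requires large $Q$ and leaves six possible values of $n^*(Q)$. The open set of unidentifiable models may have small volume, so the threshold for a uniformly random model is a separate question. The rivals we construct have many more than $Q$ blocks, and our lower bound does not apply when their size is tightly restricted.

\paragraph{Societal impacts.}
The results are mathematical. One practical implication is that matching many more subgraph statistics than a block model has parameters does not, by itself, confirm the number of communities.

\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Supplementary material for Section~\ref{sec:background}}\label{app:background}

\subsection{An example of non-identifiability}

The following is a special case of~\cite[Proposition 9]{AMR11}. Let $P$ be the identity matrix and let the $\pi_i$ be distinct. Then $t(F,\theta)=\sum_i\pi_i^{|F|}$ for connected $F$. The first $n$ power sums have a Jacobian of rank $n$ at $\pi$ when $n\le Q$. For $n<Q$, we can therefore move $\pi$ while fixing these $n$ sums and changing the next one. So $\theta$ is not $n$-identifiable.

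\subsection{Counting graphs}

We use two classical facts~\cite[Chapter 9]{HP}: $g_m\sim\gamma_m$, and the fraction of labeled graphs on $m$ vertices that are connected tends to one. The ratio in~\eqref{eq:counts} is immediate. It gives $r_m\le\sum_{\ell\le m}\ell g_\ell\sim m\gamma_m$. Conversely, a rooted graph with $m$ vertices has at most $(m-1)!$ labelings in which the root is labeled $1$. Hence $r_m\ge(1-o(1))2^{\binom m2}/(m-1)!$, which proves~\eqref{eq:counts}.

\section{Supplementary material for Section~\ref{sec:framework}}\label{app:framework}

\subsection{Proof of Theorem~\ref{thm:sufficient}}

\paragraph{Step 1: The partition.}
By Assumption~\ref{as:rank}, there are linear combinations $f_1,\dots,f_Q$ of graphs in $\cR_m$ with $t_j(f_i,\theta)=\delta_{ij}$. Write $f_i(x)=t_x(f_i,W)$ and $d(x)=\int W(x,y)\,dy$. A product of rooted densities is the rooted density of the graph obtained by identifying the roots. Hence
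\[
\int(d(x)-d_i)^2f_i(x)^2\,dx\qquad\text{and}\qquad\int\Big(1-\sum_if_i(x)\Big)^2dx
\]
are linear combinations of densities of graphs with at most $2m+1$ vertices. They vanish for $\theta$, and therefore for $W$. So, almost everywhere, $f_i$ vanishes outside $A_i=\{x:d(x)=d_i\}$ and $\sum_if_i=1$. The sets $A_i$ are disjoint by Assumption~\ref{as:deg}. Thus they partition $[0,1]$ and $f_i=\mathbf 1_{A_i}$, up to null sets. Comparing densities of graphs with at most $2m$ vertices gives
\begin{equation}\label{eq:recover}
\int f_i(x)\,dx=\pi_i,\qquad\iint f_i(x)W(x,y)f_j(y)\,dx\,dy=\pi_i\pi_jP_{ij}.
\end{equation}

\paragraph{Step 2: Constancy on the parts.}
View $W$ as a self-adjoint Hilbert--Schmidt operator on $L^2[0,1]$, and let $E$ be the orthogonal projection onto the span of the $\mathbf 1_{A_i}$. By~\eqref{eq:recover}, the kernel of $W_0=EWE$ equals $P_{ij}$ on $A_i\times A_j$. The density of the four-cycle in $W$ is $\|W^2\|^2$, in the Hilbert--Schmidt norm. Since $2m+1\ge4$, we have $\|W^2\|=\|W_0^2\|$.

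Put $B=(I-E)WE$. Then $EW^2E=W_0^2+B^*B$. Both summands are positive semidefinite, so their inner product is nonnegative, and
\[
\|W^2\|^2\ge\|EW^2E\|^2\ge\|W_0^2\|^2+\|B^*B\|^2 .
\]
Hence $B=0$, so $W=W_0+W_1$ with $W_1=(I-E)W(I-E)$. Now $\|W^2\|^2=\|W_0^2\|^2+\|W_1^2\|^2$, which forces $W_1=0$. \qed

\subsection{Proof of Corollary~\ref{cor:witness}}

Multiply a nonzero $Q\times Q$ minor of $\Phi_m$ by $\prod_{i<j}(d_i-d_j)$. The result is a nonzero polynomial in $(\pi,P)$. It is homogeneous in $\pi$, because the column indexed by $F$ is homogeneous of degree $|F|-1$. It therefore remains nonzero on the hyperplane $\sum_i\pi_i=1$, and its zero set in $\Theta_Q$ has measure zero. Outside that set, Theorem~\ref{thm:sufficient} applies. \qed

\subsection{Proof of Theorem~\ref{thm:obstruction}}

Write $h=h_n$ and $S=S_n$. Because the graphs in $\cC_n$ are connected, $h$ is additive over disjoint unions. Hence
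\begin{equation}\label{eq:semigroup}
S+S\subseteq S\qquad\text{and}\qquad S+\intr S\subseteq\intr S .
\end{equation}
For $c>0$, multiplying all vertex weights by $c$ acts on $h$ through the invertible linear map $D_c:(x_F)\mapsto(c^{|F|}x_F)$. Thus $D_c$ preserves both $S$ and $\intr S$.

\begin{lemma}[cf.~\cite{ELS}]\label{lem:ELS}
The set $S$ has nonempty interior.
\end{lemma}
\begin{proof}
Consider $h$ as a polynomial map on weighted graphs with vertex set $[n]$. Let $F\in\cC_n$ have vertex set $[v]$. In $\langle\lambda,h\rangle$, the coefficient of $\alpha_1\cdots\alpha_v\prod_{ij\in E(F)}P_{ij}$ is $\lambda_F|\mathrm{Aut}(F)|$. So $\langle\lambda,h\rangle$ is nonconstant for every $\lambda\neq0$. Consequently, the images of the derivative of $h$ at interior parameter values together span $\R^{\cC_n}$, and finitely many of them already do. At the corresponding points, the map $(H_1,\dots,H_\ell)\mapsto\sum_ih(H_i)$ has a surjective derivative. Its image lies in $S$ and contains a ball.
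\end{proof}

\begin{lemma}\label{lem:multiple}
If $U$ is $n$-strict and $x=h(U)$, then $Mx\in\intr S$ for some positive integer $M$.
\end{lemma}
\begin{proof}
The point $x$ lies in the interior of the convex cone generated by $S$. Otherwise a supporting hyperplane would give a nonzero valid $\lambda$ with $\langle\lambda,x\rangle\le0$. Taking a small simplex around $x$, we find $s_1,\dots,s_\ell\in S$ whose nonnegative combinations cover a neighborhood of $x$.

By Lemma~\ref{lem:ELS}, $S$ contains an open ball $B(y,\rho)$. Fix an integer $K$ with $K\rho>\sum_i\|s_i\|$. By~\eqref{eq:semigroup}, $B(Ky,K\rho)\subseteq S$. For large $M$, the point $x-(K/M)y$ lies in the neighborhood above, so $Mx-Ky=\sum_ic_is_i$ with all $c_i\ge0$. Then
\[
Mx=\sum_i\lfloor c_i\rfloor s_i+\Big(Ky+\sum_i(c_i-\lfloor c_i\rfloor)s_i\Big),
\]
and the term in parentheses lies in $B(Ky,K\rho)$. Now apply~\eqref{eq:semigroup}.
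\end{proof}

We have no useful bound on $M$. The first step below makes one unnecessary.

\paragraph{Step 1: An interior point with $nN$ vertices.}
Let $U$ be $n$-strict with $N$ vertices, and let $x$ and $M$ be as in Lemma~\ref{lem:multiple}. Let $V$ be the disjoint union of $n$ copies of $U$, with the weights in the $j$th copy multiplied by $j$. Then $h(V)=\sum_{j=1}^nD_jx$.

The map $(c_1,\dots,c_n)\mapsto(\sum_jc_j^v)_{v=1}^n$ has an invertible Jacobian at $(1,\dots,n)$, by the Vandermonde determinant. So for small $\varepsilon>0$ there are $c_1,\dots,c_n>0$ with
\[
\sum_{j=1}^nj^v=\sum_{j=1}^nc_j^v+M\varepsilon^v\qquad(v=1,\dots,n).
\]
Applying this with $v=|F|$ in each coordinate, we obtain
\[
h(V)=\sum_{j=1}^nD_{c_j}x+D_\varepsilon(Mx)\in S+\intr S\subseteq\intr S .
\]
Rescale $V$ to total weight one. Then split vertices into identical copies until there are exactly $Q$ of positive weight. This gives a point of $\mathcal O$. The set $\mathcal O$ is open in $\Theta_Q$ by continuity, so it has positive measure.

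\paragraph{Step 2: The rivals.}
Let $\theta\in\mathcal O$, and let $H$ be any block model with $Q'$ distinct degrees. For small $\delta>0$, we have $h(\theta)-D_\delta h(H)\in S$, so this vector equals $h(H')$ for some weighted graph $H'$. Let $\theta'$ be the disjoint union of $H'$ and the copy of $H$ with weights multiplied by $\delta$. Then $h(\theta')=h(\theta)$. In particular, $\theta'$ has total weight one, so it is a block model with the same $n$-node distribution as $\theta$. It has at least $Q'$ distinct degrees.

The densities of stars are the moments of the degree distribution. For $Q'>Q$, the two degree distributions differ, so some star has different densities in $\theta$ and $\theta'$. Hence no $\theta\in\mathcal O$ is $n$-identifiable, and $n^*(Q)>n$. \qed

\section{Supplementary material for Section~\ref{sec:sbm}}\label{app:sbm}

\subsection{Proof of Theorem~\ref{thm:rank}}

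In this proof, $H=(\alpha,P)$ may have arbitrary real entries. Let $H$ have $q$ vertices and let $F\in\cR_m$. Form $F^\circ$ by deleting the root, coloring its former neighbors red, and coloring all other vertices blue. The map $F\mapsto F^\circ$ is a bijection onto the red--blue graphs with at most $m-1$ vertices in which every component has a red vertex. For $z\in\R^q$, define
\[
\psi_F(H;z)=\sum_{\varphi:V(F^\circ)\to[q]}\ \prod_{v\text{ red}}z_{\varphi(v)}\prod_{v\text{ blue}}\alpha_{\varphi(v)}\prod_{uv\in E(F^\circ)}P_{\varphi(u)\varphi(v)} .
\]
Row $i$ of $\Phi_m(H)$ is the vector $\psi(H;z)=(\psi_F(H;z))_{F\in\cR_m}$ at $z=(\alpha_jP_{ij})_j$.

Let $e(m,q)$ be the maximum over $H$ of the dimension of the span of $\{\psi(H;z):z\in\R^q\}$. This dimension is the rank of the matrix of coefficients of the polynomials $\psi_F(H;\cdot)$. So the maximum is attained on a nonempty Zariski open set of $H$. Also, $e(m,q)$ is nondecreasing in $m$.

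\begin{lemma}\label{lem:universal}
Let $0\le b\le m-2$, and let $\cR_{m,b}$ consist of the $F\in\cR_m$ for which $F^\circ$ has at most $b$ blue vertices. If $q\ge m2^mg_b$, then $e(m,q)\ge|\cR_{m,b}|$.
\end{lemma}
\begin{proof}
For each isomorphism class of graphs $B$ with $0\le v\le b$ vertices, build a piece as follows. Start with a copy of $B$ on $[v]$, with vertex weights one. Add vertices $(\ell,A)$ of weight zero, for $v<\ell\le m-1$ and $A\subseteq[\ell-1]$. Join $(\ell,A)$ to $i\in[v]$ if $i\in A$, and to $(\ell',A')$ if $\ell'\in A$. The piece has at most $2^{m-1}$ vertices. Every graph with at most $m-1$ vertices that contains $B$ as an induced subgraph is induced by $[v]$ together with suitable added vertices. Let $H$ be the disjoint union of the pieces, padded to $q$ vertices with isolated vertices of weight zero.

For $G\in\cR_{m,b}$, take the piece of the blue part of $G^\circ$. Let $z^G$ be the indicator of a set of added vertices that completes this blue part to an induced copy of $G^\circ$. Every component of $F^\circ$ has a red vertex, so each map contributing to $\psi_F(H;z^G)$ stays inside this piece. Therefore $\psi_F(H;z^G)$ is the number $\hom(F^\circ,G^\circ)$ of color-preserving homomorphisms.

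It remains to show that these numbers form a nonsingular matrix over $F,G\in\cR_{m,b}$. We have
\[
\hom(F^\circ,G^\circ)=\sum_{\mathcal P}\operatorname{inj}(F^\circ/\mathcal P,G^\circ),
\]
where $\mathcal P$ ranges over partitions into monochromatic independent sets, and $\operatorname{inj}$ counts injective color-preserving homomorphisms. Each quotient, with parallel edges merged, again corresponds to a member of $\cR_{m,b}$. Order the graphs by number of vertices and then by number of edges. The identity expresses our matrix as the product of a unitriangular matrix and the matrix of $\operatorname{inj}$, which is triangular with positive diagonal.
\end{proof}

\begin{lemma}\label{lem:room}
For all sufficiently large $m$, we have $e(m,q)>q$ whenever $1\le q<r_m$.
\end{lemma}
\begin{proof}
We have $\cR_{\ell,\ell-2}=\cR_\ell$. The graphs in $\cR_\ell\setminus\cR_{\ell,\ell-3}$ have $\ell$ vertices and a root of degree one, so there are at most $r_{\ell-1}$ of them. By~\eqref{eq:counts}, there is an $m_0$ such that for all $\ell\ge m_0$,
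\[
r_{\ell-1}/2\ge\ell2^\ell g_{\ell-3},\qquad r_\ell/2\ge\ell2^\ell g_{\ell-2},\qquad r_\ell-r_{\ell-1}\ge r_\ell/2 .
\]
Let $m\ge r_{m_0}$. There are three cases.
\begin{enumerate}
\item If $q<r_{m_0}/2$, we use the stars rooted at their centers. They give the linearly independent polynomials $(\sum_jz_j)^v$ for $0\le v<m$. So $e(m,q)\ge m>q$.
\item If $r_{\ell-1}/2\le q<r_\ell/2$ with $m_0<\ell\le m$, then Lemma~\ref{lem:universal} with $b=\ell-3$ gives $e(m,q)\ge e(\ell,q)\ge r_\ell/2>q$.
\item If $r_m/2\le q<r_m$, then Lemma~\ref{lem:universal} with $b=m-2$ gives $e(m,q)\ge r_m>q$.\qedhere
\end{enumerate}
\end{proof}

We now prove the theorem by induction on $Q$. For $Q=1$, the column of the one-vertex graph equals $1$. Suppose that the claim holds for some $q<r_m$. Finitely many nonempty Zariski open sets have a common real point. So we can choose $H$ with $q$ vertices such that all $\alpha_j\ne0$, the matrix $\Phi_m(H)$ has rank $q$, and the vectors $\psi(H;z)$ span a space of dimension $e(m,q)$. By Lemma~\ref{lem:room}, some $\psi(H;z)$ lies outside the row space of $\Phi_m(H)$.

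Add a vertex $q+1$ of weight zero, with $P_{q+1,j}=z_j/\alpha_j$ for $j\le q$ and $P_{q+1,q+1}=0$. A map that sends a non-root vertex to $q+1$ contributes zero. So the first $q$ rows are unchanged and the new row is $\psi(H;z)$. The rank is now $q+1$. \qed

\subsection{Proof of Theorem~\ref{thm:strict}}

\subsubsection{Test points for nonnegative polynomials}

For an integer $d\ge0$, let
\[
T_d=\{w\in\{0,1,\dots,d\}:w\equiv d\pmod2\},\qquad|T_d|=\lfloor d/2\rfloor+1 .
\]

\begin{lemma}\label{lem:test}
Let $f$ be a nonzero real polynomial in $x_1,\dots,x_\ell$.
\begin{enumerate}
\item[(a)] Suppose that $f$ has degree at most $d_i$ in $x_i$, and that $f\ge0$ on $\{0,\dots,L\}^\ell$, where $L>\max_id_i$. Then $f$ is nonzero at some point of $\prod_iT_{d_i}$.
\item[(b)] Suppose that $f\ge0$ on $[0,\infty)^\ell$, and let $x^a$ be its lexicographically largest monomial. Then the coefficient of $x^a$ is positive, and $f$ is nonzero at some point of $\prod_iT_{a_i}$.
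\end{enumerate}
\end{lemma}
\begin{proof}
(a) First let $\ell=1$ and $d=d_1$. The $(d+1)$st finite difference of $f$ is zero:
\[
\sum_{w=0}^{d+1}(-1)^w\binom{d+1}{w}f(w)=0 .
\]
Suppose that $f$ vanishes on $T_d$. The remaining terms all have the same sign, so they vanish too. Then $f$ has $d+2$ zeros, a contradiction.

For general $\ell$, suppose that $f$ vanishes on $\prod_iT_{d_i}$. The univariate case lets us replace the factors $T_{d_i}$ by $\{0,\dots,L\}$, one at a time. So $f$ vanishes on $\{0,\dots,L\}^\ell$, which forces $f=0$.

(b) We induct on $\ell$, the case $\ell=0$ being trivial. Let $g(x_2,\dots,x_\ell)$ be the coefficient of $x_1^{a_1}$ in $f$. Letting $x_1\to\infty$ shows that $g\ge0$ on $[0,\infty)^{\ell-1}$. By induction, its leading coefficient is positive and $g(y)\ne0$ for some $y\in\prod_{i\ge2}T_{a_i}$. Now apply (a) to $f(\cdot,y)$, which has degree $a_1$.
\end{proof}

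\subsubsection{The construction}

Put $k=m-1$ and $n=2k+1$. Let $\alpha\in[0,\infty)^n$, and let $w_{ij}=w_{ji}\in\{0,\dots,n\}$ for distinct $i,j\in[n]$. Let $\mu_{ij}$ be the probability distribution on $\{0,\dots,w_{ij}\}$ that gives mass $1/n$ to each nonzero value. Define a weighted graph $\Gamma(\alpha,w)$ as follows.
\begin{itemize}
\item The vertices are the pairs $(i,x)$, where $i\in[n]$, $x=(x_j)_{j\ne i}$ and $x_j\in\{0,\dots,w_{ij}\}$.
\item The weight of $(i,x)$ is $\alpha_i\prod_{j\ne i}\mu_{ij}(x_j)$. Vertices of weight zero are deleted.
\item The edge weight between $(i,x)$ and $(j,y)$ is $1$ if $i\ne j$ and $x_j=y_i\ne0$. Otherwise it is $0$.
\end{itemize}

A map from $F$ to $\Gamma(\alpha,w)$ with nonzero contribution induces a proper coloring $\varphi:V(F)\to[n]$. Let $\mathcal B_{ij}(\varphi)$ be the set of components with at least one edge in the subgraph of $F$ induced by the colors $i$ and $j$. Given $\varphi$, the coordinates belonging to different pairs $\{i,j\}$ are summed independently. For the pair $\{i,j\}$, the only constraint is that all vertices of each $B\in\mathcal B_{ij}(\varphi)$ carry the same nonzero value. Therefore
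\begin{equation}\label{eq:gadget}
\hom(F,\Gamma(\alpha,w))=\sum_{\varphi\text{ proper}}\ \prod_{v\in V(F)}\alpha_{\varphi(v)}\ \prod_{i<j}\ \prod_{B\in\mathcal B_{ij}(\varphi)}\frac{w_{ij}}{n^{|B|}} .
\end{equation}

Call a triple $(a,\alpha,w)$ \emph{admissible} if
\begin{itemize}
\item $a\in\mathbb Z_{\ge0}^n$ and $\sum_ia_i\le n$;
\item $\alpha_i\in T_{a_i}$ for all $i$, and $\alpha_i>0$ whenever $a_i>0$;
\item $w_{ij}\in T_{\min(a_i,a_j)}$ for all $i\neq j$.
\end{itemize}
Permuting $[n]$ does not change the isomorphism type of $\Gamma(\alpha,w)$. Choose one admissible triple from each orbit of this action, and let $U$ be the disjoint union of the corresponding graphs $\Gamma(\alpha,w)$.

\subsubsection{Strictness}

Let $\lambda\ne0$ be valid. Every piece of $U$ contributes a nonnegative amount to $\langle\lambda,h_n(U)\rangle$, so it suffices to find one admissible triple whose contribution is positive.

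By~\eqref{eq:gadget}, the quantity $\langle\lambda,h_n(\Gamma(\alpha,w))\rangle$ is given by a polynomial
\[
p(\alpha,w)=\sum_{a:\ \sum_ia_i\le n}c_a(w)\,\alpha^a .
\]
Each $B\in\mathcal B_{ij}(\varphi)$ contains a vertex of color $i$ and a vertex of color $j$. Hence $c_a$ has degree at most $\min(a_i,a_j)$ in $w_{ij}$, and this is less than $n$.

The polynomial $p$ is nonzero. Indeed, take $F$ with $\lambda_F\ne0$ and vertex set $[v]$. Only bijections onto $[v]$ contribute to the monomial $\alpha_1\cdots\alpha_v\prod_{ij\in E(F)}w_{ij}$, and its coefficient is $\lambda_F|\mathrm{Aut}(F)|\,n^{-2|E(F)|}$.

Let $a$ be lexicographically largest with $c_a\ne0$. For every $w$ with entries in $\{0,\dots,n\}$, validity gives $p(\cdot,w)\ge0$ on $[0,\infty)^n$. If $c_a(w)\ne0$, then it is the leading coefficient of $p(\cdot,w)$, and it is positive by Lemma~\ref{lem:test}(b). So $c_a\ge0$ on this grid. By Lemma~\ref{lem:test}(a), there is a $w\in\prod_{i<j}T_{\min(a_i,a_j)}$ with $c_a(w)\ne0$. By Lemma~\ref{lem:test}(b), there is then an $\alpha\in\prod_iT_{a_i}$ with $p(\alpha,w)>0$.

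Finally, whenever $\alpha_i=0$, replace $a_i$ and all $w_{ij}$ by zero. This does not change~\eqref{eq:gadget}, because no contributing coloring uses the color $i$. The resulting triple is admissible, so $U$ is $n$-strict.

\subsubsection{Size}

A \emph{marked triple} is an admissible triple together with an index $i$ such that $a_i>0$. Its \emph{size} is $\prod_{j\ne i}(w_{ij}+1)$, the number of vertices $(i,x)$. Let $Z$ be the sum of the sizes over all orbits of marked triples. Then $U$ has at most $nZ$ vertices. We show that $Z=O(k^2\,2^k\gamma_k)$.

Each orbit has a representative of the following form. The marked index is $1$. It is followed by the $s$ other indices with $a_j=2$, which we call \emph{twos}. Next come the remaining indices with $a_j>0$, which we call \emph{extras}. On the twos, $\alpha_j=2$, and the values $w_{ij}\in\{0,2\}$ form a graph. By permuting the twos, we may take this graph from a fixed list of $g_s$ representatives.

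Put $u=k-s\ge0$, and let $b$ be the number of extras with $a_j\ge3$. The marked and extra entries of $a$ sum to at most $2u+1$, and the extra entries alone sum to at most $2u$. For fixed $u$, there are at most $2^{2u+1}$ choices of $a$. For each of them, the remaining choices contribute the following factors to $Z$.
\begin{enumerate}
\item The vector $\alpha$ contributes at most $2^{2u+1}$, since each marked or extra index has at most $a_j$ choices.
\item Pairs of twos contribute $g_s$.
\item Pairs of a two and an extra contribute $2^{sb}$, since $|T_1|=1$ and $|T_2|=2$.
\item A pair of extras offers a choice only if both entries are at least $3$. It then offers at most $2^{(a_i+a_j)/4}$ choices, since $|T_d|\le2^{d/2}$. Together these pairs contribute at most $2^{bu/2}$.
\item A pair $\{1,j\}$, counted with its factor in the size, contributes $\sigma_d=\sum_{w\in T_d}(w+1)$, where $d=\min(a_1,a_j)$. From $\sigma_0=1$, $\sigma_1=2$ and $\sigma_d=\sigma_{d-2}+d+1$ we get $\sigma_d\le2^d$. So the extras contribute at most $2^{2u}$. The twos contribute $2^s$ if $a_1=1$, and $4^s$ otherwise.
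\end{enumerate}

Let $\tau=b$ if $a_1=1$, and $\tau=b+1$ otherwise. Since $a_1+3b\le2u+1$, in both cases $\tau\le\tau_u:=\lfloor(2u+2)/3\rfloor$. Multiplying the factors gives
\[
Z\le\sum_{u=0}^k4\cdot64^u\,g_s\,2^s\,2^{\tau_u(s+u/2)},\qquad s=k-u .
\]
By~\eqref{eq:counts}, $g_s=O(\gamma_s)$ uniformly in $s\ge0$. Moreover,
\[
\frac{\gamma_k}{\gamma_s}=2^{us+u(u-1)/2}\,\frac{s!}{k!}\ge\frac{2^{u(s+u/2)}}{(2k)^u}.
\]
We have $\tau_u\le u$ for all $u\ge0$, and $s+u/2\ge k/2$. Hence
\[
Z=O(2^k\gamma_k)\sum_{u=0}^k(128k)^u\,2^{-(u-\tau_u)k/2}.
\]
The terms with $u\le2$ sum to $O(k^2)$. For $u\ge3$ we have $u-\tau_u\ge(u-2)/3\ge u/9$, so the remaining terms sum to at most $\sum_{u=3}^k(128k\,2^{-k/18})^u=O(1)$. This proves $Z=O(k^2\,2^k\gamma_k)$.

Finally, $2^k\gamma_k=m\gamma_m=O(r_m)$ by~\eqref{eq:counts}. Thus $U$ has at most $nZ=O(m^3r_m)$ vertices. \qed

\end{document}
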